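# How Far Can Confidence Sets Shrink When Equivalent Distributions Cannot Be Matched?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives $n$ observations from each of $K$ distributions on $d$ symbols, all unknown relabelings of one unknown distribution $q$. Maillard and Talebi bound the size of refined confidence sets when $n$ is large enough to match symbols across distributions. We determine what is possible without such a matching. For a mass $q_x$, the $K$ distributions are worth
$$K\prod_{y\ne x}\Big(1-e^{-\Theta(1)\,n(q_x-q_y)^2/q_x}\Big)$$
correctly labeled ones, with absolute constants. Under mild conditions, no valid procedure does better as $K\to\infty$, at any $q$ with distinct masses. A parity test that matches no symbols attains the formula with finitely many samples. For equally spaced masses we give both bounds for every $K$: the optimal shrinking factor is of order $\min\{1,e^{\Theta(\sqrt{d^3/n})}/\sqrt K\}$. Shrinking thus starts at $n\asymp d^3/\log^2K$, whereas the matching guarantee needs $n\gtrsim d^3\log d$. In the worst case the optimal factor is of order $K^{-1/(2d)}$, with constants independent of $d$.

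## 1 Introduction

Distributions that agree up to a relabeling of their alphabet can share observations. If the relabelings are known, $K$ such distributions reduce the size of a confidence set by a factor $\sqrt K$. Maillard and Talebi [1] study unknown relabelings. They match symbols using individual confidence intervals, and pool the observations whenever the match is unique. Their Theorem 1 recovers the factor $\sqrt K$ for a mass $q_x$ whose distance to all other masses exceeds a multiple of $\sqrt{q_x\log(d/\delta)/n}$.

Below that separation the theorem gives no improvement, however large $K$ is. We ask how much of this limitation is due to matching and how much is intrinsic. The answer involves all the masses, and not only the nearest. Each other mass multiplies the effective number of distributions by its own factor, which depends on its distance to $q_x$ in standard deviations.

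**Related work: Orbit recovery and mixtures.** In Gaussian orbit recovery under the symmetric group, Fan, Sun, Wang and Wu [2] find the orders of the eigenvalues of the Fisher information. They fix the signal and the dimension, and take the noise very small or very large. The closest result we know is due to Hundrieser, Manole, Litskevich and Munk [3]. For Poisson deconvolution and Gaussian mixtures with $d$ equally weighted atoms, they obtain the minimax exponent $1/(2d)$, and local rates involving products of distances between clusters. Their matching bounds have constants depending on $d$, so they do not determine the exponential factors studied here. Han and Niles-Weed [4] give dimension-free comparisons between a permutation mixture and its i.i.d. counterpart. We need instead to control exponentially small differences between two permutation mixtures.

Several of our tools are borrowed. The multiplication of biases under parity is the piling-up lemma [5], and we use Chen's identity for Poisson variables [6]. Acharya, Orlitsky, Suresh and Tyagi [7] match moments by shifting the constant term of a polynomial, and Kong and Valiant [8] use Chebyshev polynomials for a similar purpose. Complex analysis is used for related estimation problems in [9]. The second-moment computation over random supports is Ingster's method [10].

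**Outline and contribution.** Section 2 gives the setting, and Section 3 builds confidence sets from parities. Section 4 states the product formula (Theorems 1 and 2) and two-sided bounds that hold for every $K$ (Theorems 3 and 4). The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 2 Setup and Notations: The Size of a Refined Set

Let $\mathcal X=\{1,\dots,d\}$, with $d,K\ge2$ and $0<\delta\le1/16$. For each $k\le K$, the learner observes $n$ independent draws from $p_k=q\circ\sigma_k$, independently across $k$. The distribution $q$ and the permutations $\sigma_k$ are unknown. We write $\hat p_k$ for the empirical distribution.

**Definition 1 (Valid procedure).** A procedure outputs Borel sets $\overline{\mathsf{CI}}_{k,x}\subset[0,1]$. It is *valid* if $\mathbb P(p_k(x)\notin\overline{\mathsf{CI}}_{k,x})\le\delta$ for all $q$, $(\sigma_k)_k$, $k$ and $x$.

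Our lower bounds therefore also apply to the simultaneous coverage over $x$ required in [1]. Our procedure achieves that coverage when run with $\delta/d$.

**Size.** We study the first distribution and label $q$ so that $p_1=q$. As in [1], refined sets need not be intervals. With $|\cdot|$ denoting Lebesgue measure, let
$$W_x(q,J)=\max_{\sigma_2,\dots,\sigma_K}\mathbb E\,|\overline{\mathsf{CI}}_{1,x}\cap J|,\qquad W_x(q)=W_x(q,[0,1]).$$
When $x$ cannot be matched, its set contains pieces around several masses of $q$. The piece belonging to $q_x$ lies in the cell
$$J_x=\{t\in[0,1]:|t-q_x|\le|t-q_y|\text{ for all }y\}.$$
An individual interval has length of order $u_x=\sqrt{q_x/n}$. The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on $\delta$.

**Warming-up: Independent counts.** Suppose the counts of the $d$ symbols were independent and continuous. To test whether $t$ is a mass of $q$, give each count the sign $\pm1$ according to its side of the median for mass $t$, and multiply the signs. The product ignores the labels. If some mass equals $t$, then one sign is a fair coin, and so is the product. Otherwise the bias of the product is the product of the $d$ biases, and $K$ repetitions can detect it.

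Multinomial counts are dependent. Ordinary Poissonization leaves a bias that does not vanish as $K$ grows, so the next section removes it exactly.

## 3 Building Confidence Sets from Parities

Assume $n\ge3d$ and put $s=n/12$. Let $\pi_\tau$ and $F_\tau$ be the mass function and distribution function of $\mathrm{Poi}(\tau)$.

**Median signs.** For $t\in(0,1]$ and $\tau=st$, define $g(-1)=0$ and, for $j\ge0$,
$$g(j)=\frac{\min\{F_\tau(j),1-F_\tau(j)\}}{\tau\,\pi_\tau(j)},\qquad h(j)=j\,g(j-1)-\tau g(j).$$
Then $\pi_\tau(j)h(j)$ is the decrease of $\min\{F_\tau,1-F_\tau\}$ from $j-1$ to $j$. Let $j^*$ be the first integer with $F_\tau(j^*)>1/2$. It follows that $h=-1$ below $j^*$, $h=1$ above $j^*$, and $|h(j^*)|\le1$.

**The corrected parity.** For a count vector $N$ with total $|N|$, let
$$T_t(N)=\sum_{A\subset\mathcal X}\mathbb I\{|N|-|A|\le n-d\}\prod_{y\in A}N_y\,g(N_y-1)\prod_{y\notin A}\big(-\tau g(N_y)\big).$$
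This equals $\prod_yh(N_y)$ when $|N|\le n-d$, and it vanishes when $|N|>n$. Given $g$, grouping the terms by $|A|$ evaluates it in $O(d^2)$ operations. Let $N_k^{(j)}$ be the counts of the first $j$ observations from $p_k$, and set
$$Y_k(t)=\sum_{j=0}^n\pi_s(j)\,T_t\big(N_k^{(j)}\big).$$

> **Algorithm 1 (Parity confidence sets).** Let $\ell=\log(4/\delta)$. For each $k$ and $x$:
>
> 1. Let $\mathsf{CI}_{k,x}=\{t\in[0,1]:|\sqrt t-\sqrt{\hat p_k(x)}|\le2\sqrt{\ell/n}\}$. *(Individual interval)*
> 2. Let $\mathcal M_k=\{0\}\cup\{t\in(0,1]:|\sum_{k'\ne k}Y_{k'}(t)|\le\sqrt{8\ell(K-1)}\}$. *(Plausible masses)*
> 3. Return $\overline{\mathsf{CI}}_{k,x}=\mathsf{CI}_{k,x}\cap\mathcal M_k$.

By symmetry, $b(t)=\mathbb E\,Y_k(t)$ does not depend on $k$. Write $z(t)=\sqrt{1+st}$.

**Lemma 1.** *We have $|Y_k(t)|\le2$, and $b(t)=0$ whenever $t$ is a mass of $q$. Moreover, for all $t\in(0,1]$,*
$$b(t)^2\ge\frac14\prod_{y\in\mathcal X}\Big(1-e^{-(z(t)-z(q_y))^2/900}\Big).$$

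Hoeffding's inequality now gives $\mathbb P(p_k(x)\notin\mathcal M_k)\le\delta/2$. By Bernstein's inequality, $|\hat p_k(x)-p_k(x)|\le\sqrt{2p_k(x)\ell/n}+\ell/n$ with probability at least $1-\delta/2$, and this event implies $p_k(x)\in\mathsf{CI}_{k,x}$. Hence Algorithm 1 is valid for every $K$.

## 4 The Statistical Limits of Permutation Equivalence

The problem-dependent quantity is
$$\Pi_x(a)=\prod_{y\ne x}\Big(1-e^{-a(q_x-q_y)^2/u_x^2}\Big).$$
The lower bound uses the same genericity condition as [1].

**Assumption 1.** The nonzero masses of $q$ are distinct.

**Theorem 1 (Lower bound at every instance).** *Suppose Assumption 1 holds and $(\log d)/n\le q_x\le1/2$. Every sequence of valid procedures satisfies*
$$\liminf_{K\to\infty}\sqrt K\;W_x(q,J_x)\ \ge\ \frac{u_x}{17}\sqrt{\frac{\log(1/\delta)}{\Pi_x(3000)}}.$$

**Theorem 2 (Matching upper bound).** *Suppose $n\ge3d$, $nq_x\ge C\log(d/\delta)$ and $K\,\Pi_x(10^{-6})\ge C\log(1/\delta)$. Then Algorithm 1 satisfies*
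$$W_x(q,J_x)\ \le\ C\,u_x\sqrt{\frac{\log(1/\delta)}{K\,\Pi_x(10^{-6})}}.$$

The numerical constants are not optimized. Since $\Pi_x(a)$ depends on $a$ and $n$ only through $an$, the bounds match up to an absolute factor in $n$. Given that many more observations per distribution, Algorithm 1 is asymptotically at least as accurate on $J_x$ as any valid procedure, even one designed for this $q$.

**Remark 1 (The logarithm in the separation condition).** Suppose the other nonzero masses are at least $u_x$ apart from $q_x$ and from each other, and $nq_x\ge C\log d$. Then $\Pi_x(10^{-6})\ge c$, so the full factor $\sqrt K$ is attained with no logarithm in the gaps.

If only $q_x$ is separated from the rest, the factor $\sqrt{\log d}$ in [1] is necessary. Let $\rho^2=(\log d)/6000$, and let the other masses be distinct and at distances between $\rho u_x/2$ and $\rho u_x$ from $q_x$. Then
$$\Pi_x(3000)\le(1-d^{-1/2})^{d-1}\le e^{-\sqrt d/2}.$$
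This mass is separated from all others by a growing number of standard deviations. Yet its confidence set is asymptotically at least $ce^{\sqrt d/4}$ times larger than with known labels.

Theorem 1 is asymptotic in $K$, and Theorem 2 controls one cell. The next two results hold for every $K$ and concern the whole set. Let $u=1/\sqrt{nd}$.

**Theorem 3 (Equally spaced masses).** *Let $n\ge3d$, $q_y=\frac1d+\frac{2y-d-1}{2d^2}$ and $\mu=\sqrt{d^3/n}$. For every $x$, every valid procedure satisfies*
$$W_x(q)\ge\frac{u}{128}\min\Big\{1,\frac{2^{\mu/16}}{\sqrt K}\Big\},$$
*and Algorithm 1 satisfies*
$$W_x(q)\le C_\delta\,u\min\Big\{1,\frac{e^{C\mu}}{\sqrt K}\Big\}.$$

On this instance the guarantee of [1] starts at $n\asymp d^3\log(d/\delta)$. Theorem 3 describes the whole range $n\ge3d$:

| Observations per distribution | Optimal size, for fixed $\delta$ |
|---|---|
| $n\le d^3/(8\log_2K)^2$ | $\Theta(u)$, as without equivalence |
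| $n\gg d^3/\log^2K$ | $u\,K^{-1/2+o(1)}$ as $K\to\infty$ |
| $n\ge d^3$ | $\Theta(u/\sqrt K)$, as with known labels |

**Theorem 4 (Worst case).** *Let $n\ge3d$. Algorithm 1 satisfies $W_x(q)\le C_\delta\,u_xK^{-1/(2d)}$ for every $q$ and $x$ with $nq_x\ge1$. Conversely, there is a $q$ with distinct masses in $[\frac1{2d},\frac3{2d}]$ at which every valid procedure has $W_x(q)\ge uK^{-1/(2d)}/32$ for all $x$.*

**Remark 2 (The condition $n\ge3d$).** It is sharp up to the factor 3. If $n<d$ and $q$ has $d$ distinct positive masses, then $W_x(q)$ stays bounded away from zero as $K\to\infty$ for all valid procedures. This is proved at the end of Appendix A.

## 5 Conclusion

Matching is not needed to benefit from permutation-equivalence. The asymptotic cost of unknown labels is a product over the other masses, and a parity test attains it up to an absolute factor in $n$. We have not determined the sharp constant inside $\Pi_x$, the optimal size at every instance for every finite $K$, or the analogous formula for unequal sample sizes.

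## A Limits of Permutation Equivalence: Proofs

### A.1 Complex masses

For a law $P$ on a finite set and complex measures $\Lambda,\Lambda'\ll P$, write $\langle\Lambda,\Lambda'\rangle_P=\sum\Lambda\,(\Lambda')^*/P$, where $*$ is complex conjugation.

For $w\in\mathbb C^d$ with $\sum_yw_y=1$, define $P_w(\omega)=\prod_{i\le n}w_{\omega_i}$ on $\mathcal X^n$. If $w$ and $w'$ vanish outside the support of $q$, then
$$|\langle P_w,P_{w'}\rangle_{P_q}|=\Big|1+\sum_y\frac{(w_y-q_y)(w'_y-q_y)^*}{q_y}\Big|^n\le\exp\Big(n\sum_y\frac{|w_y-q_y||w'_y-q_y|}{q_y}\Big).\tag{1}$$
A bar denotes the average of a measure over all relabelings of $\mathcal X$. By Cauchy–Schwarz,
$$\|\bar\Lambda\|_{\bar P_q}\le\|\Lambda\|_{P_q}.\tag{2}$$

Let $\mathbb P_q=P_q\otimes\bar P_q^{\otimes(K-1)}$ be the law of the data when $\sigma_2,\dots,\sigma_K$ are independent and uniform. Let $p$ be a distribution with the same support as $q$. For a valid procedure, Fubini's theorem and Cauchy–Schwarz give
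$$W_x(q,J)\ge\int_J\mathbb P_q(t\in\overline{\mathsf{CI}}_{1,x})\,dt,\qquad\mathbb P_q(p_x\notin\overline{\mathsf{CI}}_{1,x})\le\sqrt\delta\,\|\mathbb P_q\|_{\mathbb P_p}.\tag{3}$$

For a subset $S$ of the support with $|S|\ge2$, let $\chi_S(z)=\prod_{y\in S}(z-q_y)$. For $\varepsilon\in\mathbb C$, obtain $w^{S,\varepsilon}$ from $q$ by replacing the masses in $S$ with the roots of $\chi_S-\varepsilon$, in any measurably chosen order. We use three facts.

* **(a)** The entries of $w^{S,\varepsilon}$ sum to one, because $|S|\ge2$.
* **(b)** $Q_S(\varepsilon)=\bar P_{w^{S,\varepsilon}}$ is a polynomial in $\varepsilon$. Indeed, it is a symmetric polynomial in the roots, hence a polynomial in the coefficients of $\chi_S-\varepsilon$.
* **(c)** Suppose the masses in $S$ lie within $\varrho$ of a point $a$, and $|\varepsilon|\le(2\varrho)^{|S|}$. Then $|w_y^{S,\varepsilon}-q_y|\le4\varrho$ for all $y$. Indeed, $|z-a|>3\varrho$ implies $|\chi_S(z)|>(2\varrho)^{|S|}$.

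### A.2 Proof of Theorem 1

Call $v\in\mathbb R^d$ *admissible* if $v_x=1$, $\sum_yv_y=0$, and $v$ vanishes outside the support of $q$. Let $\dot P_v=\frac{d}{d\gamma}\bar P_{q+\gamma v}|_{\gamma=0}$, which is linear in $v$, and let $I(v)=\|\dot P_v\|_{\bar P_q}^2$. We construct an admissible direction with small Fisher information $I(v)$.

Put $r_y=6|q_y-q_x|/u_x$ and $\mathcal Y=\{y\ne x:q_y\ge q_x/2\}$. For integers $R\ge1$, define
$$\mathcal N=\{y\in\mathcal Y:r_y\le\tfrac14\},\qquad\nu=|\mathcal N|+1,\qquad\mathcal F_R=\{y\in\mathcal Y:\tfrac14<r_y\le R\},$$
$$G_R=\lceil e^{R^2}\rceil,\qquad m_R=\lfloor|\mathcal F_R|/G_R\rfloor.$$

**Step 1: One scale.** We show that for each $R$ there is an admissible $v$ with
$$I(v)\le\frac9{u_x^2}\,e^{R^2\nu}\,2^{-m_R}\prod_{y\in\mathcal N}r_y^2.\tag{4}$$

If $\nu+m_R=1$, take $v_y=-q_y/(1-q_x)$ for $y\ne x$. By (2), $I(v)\le n\sum_yv_y^2/q_y\le2/u_x^2$, which suffices.

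Otherwise, fix $m_R$ disjoint blocks of size $G_R$ in $\mathcal F_R$. Let the random set $S$ consist of $x$, all of $\mathcal N$, and one independent uniform element of each block. The roots of $\chi_S$ are simple, so at $\varepsilon=0$ the root $q_y$ of $\chi_S-\varepsilon$ moves with velocity $1/\chi_S'(q_y)$. By (a), the vector
$$v_y^S=\mathbb I\{y\in S\}\,\chi_S'(q_x)/\chi_S'(q_y)$$
is admissible, and $\dot P_{v^S}=\chi_S'(q_x)Q_S'(0)$. The average $v=\mathbb E\,v^S$ is admissible too.

Let $\varrho=Ru_x/6$, and let $\varepsilon$ be uniform on the circle of radius $(2\varrho)^{\nu+m_R}$, independently of $S$. By (b) and Cauchy's formula,
$$\dot P_v=\mathbb E\Big[\frac{\chi_S'(q_x)}{\varepsilon}\,\bar P_{w^{S,\varepsilon}}\Big].$$
The coefficient satisfies
$$\Big|\frac{\chi_S'(q_x)}{\varepsilon}\Big|=\frac3{Ru_x}\prod_{y\in S\setminus\{x\}}\frac{r_y}{2R}\le\frac3{u_x}\,2^{-m_R}\prod_{y\in\mathcal N}r_y.$$

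Remove the bar using (2), and expand the squared norm with an independent copy $(S',\varepsilon')$. Only the symbols in $S\cap S'$ contribute to the exponent in (1). By (c), each contributes at most $n(4\varrho)^2/(q_x/2)\le R^2$. Thus
$$I(v)\le\frac9{u_x^2}\,4^{-m_R}\Big(\prod_{y\in\mathcal N}r_y^2\Big)\,\mathbb E\,e^{R^2|S\cap S'|}.$$
Since $|S\cap S'|-\nu$ has law $\mathrm{Bin}(m_R,1/G_R)$, the expectation is at most $e^{R^2\nu}2^{m_R}$. This proves (4).

**Step 2: The best scale accounts for all the masses.** Let
$$B=\max_{R\ge1}\{m_R\log2-(R^2-1)\nu\}\ge0.$$
The maximum exists because $m_R\le d$. At a maximizer, (4) gives
$$I(v)\le9u_x^{-2}\,e^{\nu-B}\prod_{y\in\mathcal N}r_y^2.$$
For every $R$, the definition of $B$ gives $m_R+1\le2R^2(B+\nu)$. Hence $|\mathcal F_R|\le4R^2e^{R^2}(B+\nu)$.

Each $y\in\mathcal Y\setminus\mathcal N$ belongs to $\mathcal F_R$ for $R=\lceil r_y\rceil$, and then $r_y\ge R/4$. Therefore
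$$\sum_{y\in\mathcal Y\setminus\mathcal N}-\log\big(1-e^{-80r_y^2}\big)\le\sum_{R\ge1}2e^{-5R^2}|\mathcal F_R|\le(B+\nu)\sum_{R\ge1}8R^2e^{-4R^2}\le B+\nu.$$
For $r\le1/4$, concavity gives $1-e^{-80r^2}\ge16(1-e^{-5})r^2\ge e^2r^2$. Writing $e^{\nu-B}=e^{2\nu}e^{-(B+\nu)}$, we obtain
$$I(v)\le9e^2u_x^{-2}\prod_{y\in\mathcal Y}\big(1-e^{-80r_y^2}\big).$$
Each factor of $\Pi_x(3000)$ with $q_y<q_x/2$ is at least $1-e^{-750nq_x}\ge1-d^{-750}$. These factors multiply to at least $1/2$. Since $80\cdot36\le3000$,
$$I(v)\le\bar I:=140\,u_x^{-2}\,\Pi_x(3000).$$

**Step 3: From information to size.** Fix $\gamma$ with $\gamma^2\le\log(1/\delta)/(2\bar I)$, and let $p=q+\gamma v/\sqrt K$. For large $K$, this is a distribution with the same support as $q$, and $p_x=q_x+\gamma/\sqrt K\in J_x$. As the sample space $\mathcal X^n$ is finite,
$$\|\mathbb P_q\|_{\mathbb P_p}^2=(1+o(1))\Big(1+\frac{\gamma^2I(v)+o(1)}K\Big)^{K-1}\longrightarrow e^{\gamma^2I(v)}\le\delta^{-1/2}.$$
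By (3), $\liminf_K\mathbb P_q(p_x\in\overline{\mathsf{CI}}_{1,x})\ge1-\delta^{1/4}\ge1/2$. Integrating over $\gamma$ with Fatou's lemma gives
$$\liminf_K\sqrt K\,W_x(q,J_x)\ge\sqrt{\log(1/\delta)/(2\bar I)}.$$
The theorem follows since $\sqrt{280}<17$. ∎

### A.3 Lower bounds in Theorems 3 and 4

**Lemma 2.** *Let $q$ have full support. Suppose $w=w^{S,\varepsilon}$ is real, all its entries are at least $1/(4d)$, and its entries in $S$ lie within $u/8$ of some point. Let $p$ be a rearrangement of $w$. If*
$$K\varepsilon^2\le(u/8)^{2|S|}\qquad\text{and}\qquad\sum_y(p_y-q_y)^2\le u^2/16,$$
*then every valid procedure has $\mathbb P_q(p_x\in\overline{\mathsf{CI}}_{1,x})\ge1/2$.*

*Proof.* Apply the construction of A.1 with $w$ in place of $q$ and with $\varrho=u/8$. The resulting polynomial $Q$ satisfies $Q(0)=\bar P_p$ and $Q(-\varepsilon)=\bar P_q$.

Since $n(4\varrho)^2\cdot4d=1$, fact (c) together with (1) and (2) gives
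$$\|Q(\zeta)-Q(0)\|_{\bar P_p}^2=\|Q(\zeta)\|_{\bar P_p}^2-1\le e^{|S|}\qquad\text{for }|\zeta|\le(2\varrho)^{|S|}.$$
Schwarz's lemma yields
$$\|\bar P_q-\bar P_p\|_{\bar P_p}^2\le e^{|S|}\varepsilon^2/(2\varrho)^{2|S|}\le1/K.$$
Also $\|P_q\|_{P_p}^2\le e^{1/4}$ by (1). Thus $\|\mathbb P_q\|_{\mathbb P_p}^2\le e^{5/4}<4$, and (3) concludes the proof. ∎

**Theorem 3, case $\mu<32$.** Obtain $p$ by moving mass at most $u/(4\sqrt K)$, in either direction, between $x$ and another symbol. All masses remain at least $1/(4d)$, so (1) and (2) give $\|\mathbb P_q\|_{\mathbb P_p}^2\le e^{1/2}$. By (3), $W_x(q)\ge u/(4\sqrt K)$. This suffices because $2^{\mu/16}<4$.

**Theorem 3, case $\mu\ge32$.** Let $\Delta=d^{-2}$ and $m=\lfloor\mu/32\rfloor$. Then $u/64\le m\Delta\le u/32$ and $3m\le d$. Choose consecutive symbols $a+1,\dots,a+3m$ that include $x$, and put $\lambda=\min\{1,16^m/\sqrt K\}$. Fix
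$$j\in\{a+m,\dots,a+2m-1\},\qquad t\in(q_j,q_j+\lambda\Delta).$$
Take $S=\{j-m+1,\dots,j+m\}$ and $\varepsilon=\chi_S(t)$. Then
$$|\varepsilon|\le\lambda(m\Delta)^{2m}\le(u/8)^{2m}/\sqrt K.$$

We check that $\chi_S-\varepsilon$ has real roots. The signs of $\chi_S$ alternate along the points $t_i=t+i\Delta$, $-m\le i\le m$. Moreover,
$$\frac{\chi_S(z+\Delta)}{\chi_S(z)}=\frac{z-q_j+m\Delta}{z-q_j-m\Delta}$$
has modulus at least one for $z\ge q_j$, and at most one for $z\le q_j$. Hence $|\chi_S(t_i)|\ge|\varepsilon|$ for all $i$.

For $0<\kappa<1$, the polynomial $\chi_S-\kappa\varepsilon$ therefore has a root in each $(t_{i-1},t_i)$. Letting $\kappa\to1$, we can order the roots of $\chi_S-\varepsilon$ so that $w_{j+i}\in[t_{i-1},t_i]$. In particular, $|w_y-q_y|\le\Delta$ for all $y$. The roots lie within $m\Delta$ of $t$, and all entries of $w$ are at least $q_1-\Delta\ge1/(4d)$.

One of the roots is $t$. Exchange it with the entry at $x$ to obtain $p$ with $p_x=t$. Then
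$$\sum_y(p_y-q_y)^2\le2m\Delta^2+2(3m\Delta)^2\le u^2/16.$$
Lemma 2 thus applies to a set of values $t$ of measure $\lambda m\Delta$. By (3), $W_x(q)\ge\lambda u/128$. Finally, $16^m\ge2^{\mu/16}$. ∎

**Theorem 4.** Let $a=uK^{-1/(2d)}/32$ and $q_y=\frac1d+a\cos\frac{(2y-1)\pi}{2d}$. With $S=\mathcal X$,
$$\chi_S(1/d+a\cos\varphi)=2^{1-d}a^d\cos(d\varphi).$$
For $|t-1/d|\le a$, take $\varepsilon=\chi_S(t)$. Then $K\varepsilon^2\le Ka^{2d}\le(u/8)^{2d}$.

The roots of $\chi_S-\varepsilon$ are real, with one in each closed interval between consecutive points $1/d+a\cos(i\pi/d)$. So each moves by at most $\pi a/d$ and stays within $a$ of $1/d$. Exchanging the root $t$ with the entry at $x$ gives $p$ with
$$\sum_y(p_y-q_y)^2\le\pi^2a^2/d+8a^2\le u^2/16.$$
Lemma 2 and (3) give $W_x(q)\ge a$. ∎

**Remark 2.** A symmetric polynomial of degree $n<d$ does not involve the $d$-th elementary symmetric polynomial, so $Q_{\mathcal X}$ is constant. For small real $\varepsilon$, let $p=w^{\mathcal X,\varepsilon}$ with the roots ordered continuously. Then $\|\mathbb P_q\|_{\mathbb P_p}=\|P_q\|_{P_p}\le2$ for every $K$. As $\varepsilon$ varies, $p_x$ covers a fixed neighborhood of $q_x$, and (3) applies. ∎

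## B Guarantees for the Parity Sets: Proofs

### B.1 Proof of Lemma 1

**Step 1: Boundedness.** We first show $\tau g(j)\le j+1$. If $j\le\tau$, then $F_\tau(j)\le(j+1)\pi_\tau(j)$. If $j>\tau$, then
$$\frac{1-F_\tau(j)}{\pi_\tau(j)}\le\sum_{i\ge1}\Big(\frac j{j+1}\Big)^i=j.$$
It follows that $jg(j-1)=h(j)+\tau g(j)\le j+2$. For $|N|\le n$, since $n\ge3d$,
$$|T_t(N)|\le\prod_y(2N_y+3)\le(3+2n/d)^d\le9^{n/3}\le e^{0.74n}.$$
On the other hand, $|T_t(N)|\le1$ when $|N|\le n-d$, and
$$\mathbb P(\mathrm{Poi}(s)>n-d)\le e^{(e^2-1)s-4n/3}\le e^{-0.8n}.$$
Hence $|Y_k(t)|\le2$.

**Step 2: The mean factorizes.** Because $T_t$ vanishes when $|N|>n$, we have $b(t)=\mathbb E\,T_t(N)$ for independent $N_y\sim\mathrm{Poi}(\theta_y)$, where $\theta_y=sq_y$. Apply the identity $\mathbb E[N_yf(N_y-1)]=\theta_y\mathbb Ef(N_y)$ to each $y\in A$, and sum over $A$. This gives
$$b(t)=\prod_y(\theta_y-\tau)\;\mathbb E\Big[\mathbb I\{|N|\le n-d\}\prod_yg(N_y)\Big]=\widetilde{\mathbb P}(|N|\le n-d)\prod_y\mathbb E\,h(N_y),$$
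where $\widetilde{\mathbb P}$ is the law of $N$ reweighted by $\prod_yg(N_y)$. In particular, $b$ vanishes at the masses of $q$.

We claim that $g(j+1)\le3g(j)$. If $F_\tau(j)\ge1/2$, this holds because
$$\frac{1-F_\tau(j)}{\pi_\tau(j)}=\sum_{i\ge1}\frac{\tau^i}{(j+1)\cdots(j+i)}$$
decreases in $j$. Otherwise, Markov's inequality gives $j+1<2\tau$. Since $g(j)\ge1/\tau$ in this case,
$$g(j+1)\le\frac{F_\tau(j+1)}{\tau\pi_\tau(j+1)}=\frac{j+1}\tau g(j)+\frac1\tau\le3g(j).$$
Consequently $\widetilde{\mathbb E}N_y=\theta_y\,\mathbb Eg(N_y+1)/\mathbb Eg(N_y)\le3\theta_y$, and $\widetilde{\mathbb E}|N|\le n/4$. By Markov's inequality, $\widetilde{\mathbb P}(|N|\le n-d)\ge1/2$.

**Step 3: One factor.** Write $\mathbb E_\theta$ for expectation under $\mathrm{Poi}(\theta)$. Let $|f|\le1$ with $\mathbb E_\tau f=0$. The ratio $L=\pi_\theta/\pi_\tau$ is monotone, so $(h-f)(L-L(j^*))$ has a constant sign that does not depend on $f$. Its mean under $\pi_\tau$ is $\mathbb E_\theta h-\mathbb E_\theta f$. Applying this to $\pm f$ gives $|\mathbb E_\theta h|\ge|\mathbb E_\theta f|$. Taking $f$ to be a centered indicator yields
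$$|\mathbb E_\theta h|\ge V:=\mathrm{TV}(\pi_\theta,\pi_\tau).$$

It remains to show $V^2\ge1-e^{-D^2/900}$, where $D=|\sqrt{1+\theta}-\sqrt{1+\tau}|$. This claim is symmetric, so assume $\theta\ge\tau$.

If $D\ge2$, the Hellinger affinity gives $V\ge1-e^{-(\sqrt\theta-\sqrt\tau)^2/2}\ge1-e^{-D^2/2}$. Hence $V^2\ge1-e^{-D^2/4}$.

If $D\le2$, choose a real $\xi$ such that $\zeta=e^{i\xi}-1$ has modulus $1/(4\sqrt{1+\theta})$. Then $\operatorname{Re}\zeta=-|\zeta|^2/2$ and $D/4\le(\theta-\tau)|\zeta|\le1$. Comparing characteristic functions,
$$2V\ge|e^{\tau\zeta}|\,|e^{(\theta-\tau)\zeta}-1|\ge e^{-1/32}(3-e)D/4\ge D/15.$$
So $V^2\ge D^2/900$, which proves the claim. ∎

### B.2 Proof of Theorem 2

By Lemma 1 and Hoeffding's inequality,
$$Kb(t)^2\ge64\ell\quad\Longrightarrow\quad\mathbb P(t\in\mathcal M_1)\le e^{-Kb(t)^2/64}.\tag{5}$$
The interval $\mathsf{CI}_{1,x}$ is independent of $\mathcal M_1$, and
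$$\mathbb E|\mathsf{CI}_{1,x}|\le8u_x\sqrt\ell+4\ell/n\le Cu_x\sqrt\ell.$$

Let $t\in J_x$, $r=|t-q_x|/u_x$ and $\Pi=\Pi_x(10^{-6})$. The hypotheses give $sq_x\ge1$. For $y\ne x$, the midpoint of $q_x$ and $q_y$ lies between $t$ and $q_y$, so
$$(z(t)-z(q_y))^2\ge\frac{s(q_x-q_y)^2}{32\max\{q_x,q_y\}}.$$
If $q_y\le2q_x$, the right side is at least $(q_x-q_y)^2/(768u_x^2)$. The factor of $y$ in Lemma 1 is then at least its factor in $\Pi$. If $q_y>2q_x$, the right side is at least $nq_x/768$, and all such factors together multiply to at least $1/2$. Finally, $|z(t)-z(q_x)|\ge\min\{1,r\}/12$. Thus
$$b(t)^2\ge c\,\Pi\min\{1,r^2\}.$$

Take $r_*=C_1\sqrt{\ell/(K\Pi)}$ with $C_1$ a large absolute constant. The hypothesis on $K$ ensures $r_*\le1$, and (5) applies whenever $r\ge r_*$. Splitting $J_x$ into the ranges $r\le r_*$, $r_*<r\le1$ and $r>1$ gives
$$W_x(q,J_x)\le2u_xr_*+2u_x\int_0^\infty e^{-cK\Pi r^2}dr+Cu_x\sqrt\ell\,e^{-cK\Pi}\le Cu_x\sqrt{\frac\ell{K\Pi}}.\qquad∎$$

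### B.3 Upper bounds in Theorems 3 and 4

In both theorems $nq_x\ge1$. By (5), $\mathbb P(t\in\mathcal M_1)\le\min\{1,64\ell/(Kb(t)^2)\}$ for all $t>0$.

Condition on the first sample and change variables to $z=z(t)$. The image of $\mathsf{CI}_{1,x}$ is an interval of length at most $2\sqrt\ell$. On it,
$$dt/dz\le2\big(1+\sqrt{s\hat p_1(x)}+\sqrt\ell\big)/s,$$
and this bound has mean at most $C_\delta u_x$. Writing $z_y=z(q_y)$, Lemma 1 gives
$$W_x(q)\le C_\delta u_x\sup_{H}\int_H\min\Big\{1,\frac{C_\delta}{K\beta(z)}\Big\}dz,\qquad\beta(z)=\prod_y\big(1-e^{-(z-z_y)^2/900}\big),\tag{6}$$
where $H$ ranges over intervals of length $2\sqrt\ell$.

**Theorem 3.** Since $s/d\ge1/4$ and $q_y\le3/(2d)$, the points $z_y$ are at least $1/(17\mu)$ apart. The $(i+1)$-th closest to any $z$ is therefore at distance at least $i/(34\mu)$.

The function $\psi(r)=-\log(1-e^{-r^2})$ is decreasing and integrable on $(0,\infty)$. Hence $\sum_{i\ge1}\psi(i/(1020\mu))\le C\mu$, and
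$$\beta(z)\ge c\,e^{-C\mu}\min\big\{1,\min_y(z-z_y)^2\big\}.$$
At most $C_\delta(1+\mu)$ of the $z_y$ are closest to some point of $H$. The part of $H$ closest to each contributes at most $C_\delta e^{C\mu}/\sqrt K$ to the integral in (6). The integral is also at most $2\sqrt\ell$. Since $u_x\le2u$, the claim follows. ∎

**Theorem 4.** Let $z_y'$ be the point of $H$ closest to $z_y$, and put $\Gamma(z)=\prod_y|z-z_y'|^{1/d}$. For $z\in H$ we have $|z-z_y'|\le\min\{|z-z_y|,2\sqrt\ell\}$, so $\beta(z)\ge(c_\delta\Gamma(z))^{2d}$. With $A=C_\delta K^{-1/(2d)}$, the integrand in (6) is therefore at most $\min\{1,(A/\Gamma(z))^2\}$.

Pólya's theorem [11] states that a monic nonconstant polynomial has modulus at most 2 on a subset of $\mathbb R$ of measure at most 4. After rescaling, $|\{z:\Gamma(z)\le a\}|\le4a$ for all $a>0$. The integral in (6) is thus at most
$$\int_0^1\big|\{z:\Gamma(z)\le A/\sqrt\lambda\}\big|\,d\lambda\le8A.\qquad∎$$
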